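# Admissible Shifts for the Power Method over Unit Spheres and the Hopf Fibrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The shifted power method maximizes a multi-homogeneous polynomial $f$ over two or more unit spheres in $\mathbb R^{n_i}$, $n_i\ge2$, by normalizing one shifted partial gradient at a time. We call a shift admissible for a block if this vector vanishes nowhere on the product of spheres. Shifts outside $[-\max f,-\min f]$ are always admissible. We prove that two blocks can both have admissible shifts inside this interval only if their dimensions are equal or form one of the Hopf pairs $(4,3)$, $(8,5)$, $(16,9)$, and that all these pairs occur. We also list all dimensions and degrees for which some $f$ admits the zero shift in every block.

**Keywords:** shifted power method, partially symmetric tensor, Hopf invariant

**AMS subject classification:** 15A69, 65F15, 65K10, 55Q25

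## 1. Introduction

Polynomial optimization over a product of spheres underlies best rank-one approximation (De Lathauwer et al. 2000) and the biquadratic problems of elasticity and entanglement (Y. Wang et al. 2009). Its general form is

$$\begin{aligned}\max\quad & f(x)=\mathcal A x_1^{d_1}x_2^{d_2}\cdots x_s^{d_s}\\ \text{s.t.}\quad &\|x_i\|=1,\ x_i\in\mathbb R^{n_i},\quad i=1,\dots,s,\end{aligned}\tag{1.1}$$

where $\mathcal A$ is a real partially symmetric tensor. Throughout, $s\ge2$, $n_i\ge2$ and $d_i\ge1$.

The shifted power method of S. Wang (2015) replaces each $x_i$ in turn by the unit vector along $F_i(x)+\alpha_ix_i$, where $F_i=\nabla_{x_i}f/d_i$. To justify this division, Lemma 3.1 of that paper keeps the shifted partial gradients away from zero on the whole feasible set, by taking each shift larger than the sum of the absolute entries of $\mathcal A$. Kolda and Mayo (2011), for one sphere, and K. Wang et al. (2025), for several, prove convergence when the shift exceeds $d_i-1$ times the spectral norm. All of these conditions are sufficient ones. We ask the converse question: *when can a small shift keep every shifted partial gradient away from zero?*

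Call $\alpha$ **admissible** for block $i$ if $F_i(x)+\alpha x_i\ne0$ at every feasible $x$. Every shift outside

$$I=[-\max f,\,-\min f]$$

is admissible, the extrema being taken over the feasible set. An admissible shift in $I$ is called **inner**. On a single sphere only finitely many shifts fail, namely the negatives of the eigenvalues. On several spheres these eigenvalues move with the other blocks and sweep out intervals. The question is whether they can leave gaps in several blocks at once.

Special cases of the zero-shift question are classical.

- For trilinear $f$, it asks for a real division algebra. Hence $n_1=n_2=n_3\in\{2,4,8\}$ (Bott and Milnor 1958, Kervaire 1958). Li et al. (2018) find these dimensions for orthogonal tensors of higher order.
- For degrees $(2,1)$, the condition on the first block asks for a space of nonsingular symmetric matrices (Adams et al. 1965).
- If $s=2$ and $d_2=1$, the two conditions together make $F_2/\|F_2\|$ a fibration between spheres, and these were studied by Browder (1962).

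In a related direction, Quinto (1981) restricts the topology of double fibrations under the Bolker condition, which we do not assume. We know of no earlier result for general degrees or unequal shifts.

Our contributions are the following.

(1) For arbitrary degrees, two blocks with inner shifts have equal dimensions or dimensions $\{4,3\}$, $\{8,5\}$ or $\{16,9\}$. Each of these pairs occurs for suitable degrees. Three blocks of one dimension can have inner shifts only if that dimension is even (Theorem 3.1).

(2) For dimensions that violate these conditions, this gives the exact range of admissible common shifts for every tensor. If some $d_i$ is odd, a positive common shift is admissible precisely when it exceeds the optimal value of (1.1) (Corollary 3.1).

(3) We classify all formats $(n_1,\dots,n_s;d_1,\dots,d_s)$ in which some tensor admits the zero shift in every block (Theorem 4.1).

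These results concern well-definedness at every point. They do not assert that a typical run breaks down, or that inner shifts give convergence.

Section 2 collects notation and facts from topology. Section 3 treats general shifts, and Section 4 treats the zero shift.

## 2. Preliminaries and Notations

Let $\Sigma=S^{n_1-1}\times\cdots\times S^{n_s-1}$, and let $\operatorname{grad}_if$ be the gradient of $f$ along the $i$-th sphere. Block $i$ is *odd* or *even* according to the parity of $d_i$. The compact subsets of products of spheres used below are semialgebraic, so pairs of them are CW pairs.

We write $E$ for suspension, $C$ for the cone, $\Omega$ for the loop space and $\iota_q$ for the identity of $S^q$. The Hopf invariant is $H:\pi_{2q-1}(S^q)\to\mathbb Z$. We use the following standard facts; general references are Hatcher (2002) and Whitehead (1978).

**(T1)** (Ehresmann) A submersion from a compact manifold to a connected closed manifold is a fibre bundle, provided its restriction to the boundary is also a submersion.

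**(T2)** (Borsuk) An odd map $S^p\to S^q$ exists only if $p\le q$, and it has odd degree if $p=q$. An even map $S^q\to S^q$ has even degree, and it has degree zero if $q$ is even.

**(T3)** (Serre 1951) For $p>q$, the group $\pi_p(S^q)$ is finite unless $q$ is even and $p=2q-1$. In that case $H_{2q-2}(\Omega S^q)\cong\mathbb Z$, and the Hurewicz map on $\pi_{2q-2}(\Omega S^q)=\pi_{2q-1}(S^q)$ is $\pm H$.

**(T4)** (Adams 1960) For $q\ge2$, an odd Hopf invariant occurs only if $q\in\{2,4,8\}$. Consequently a map $S^{m-1}\times S^{m-1}\to S^{m-1}$, $m\ge2$, of odd degree in both variables exists only if $m\in\{2,4,8\}$. In particular the Whitehead product $[\iota_{15},\iota_{15}]$ is nonzero.

**(T5)** Whitehead products are bilinear, natural and commutative up to sign. If $\zeta,\zeta'$ are the restrictions of a map on a product of two spheres to the factors, then $[\zeta,\zeta']=0$. For $\zeta\in\pi_k(S^q)$ and $\beta\in\pi_l(S^{q-1})$,

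$$[\zeta,E\beta]=\pm[\zeta,\iota_q]\circ E^k\beta .$$

For even $q$, we have $H[\iota_q,\iota_q]=\pm2$, $E[\iota_q,\iota_q]=0$ and $3[\iota_q,[\iota_q,\iota_q]]=0$.

**(T6)** (Toda 1962) Let $q\in\{4,8\}$, and let $\eta\in\pi_{2q-1}(S^q)$ be the Hopf fibration, with $H(\eta)=1$. Every element of $\pi_k(S^q)$ is uniquely $\eta\circ\zeta+E\beta$, with $\zeta\in\pi_k(S^{2q-1})$ and $\beta\in\pi_{k-1}(S^{q-1})$. The stable $(q-1)$-stem is $\mathbb Z_{24}$ for $q=4$ and $\mathbb Z_{240}$ for $q=8$. An element of $\pi_{2q-1}(S^q)$ suspends to an odd element of this cyclic group exactly when its Hopf invariant is odd. Finally, $\pi_{29}(S^{15})\cong\mathbb Z_4\oplus\mathbb Z_2$.

## 3. Algorithm and Scope of the Shifts

We first recall the iteration.

**Algorithm 3.1** (S. Wang 2015).

**Input:** a tensor $\mathcal A$, shifts $\alpha_1,\dots,\alpha_s$ and a point $x\in\Sigma$.

**Iterative step:** for $i=1,\dots,s$ in turn, set

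$$x_i\leftarrow\frac{F_i(x)+\alpha_ix_i}{\|F_i(x)+\alpha_ix_i\|}.$$

Each $\alpha_i$ is admissible for its block exactly when the algorithm is defined for every starting point and every ordering of the blocks. Indeed, the iterates stay in $\Sigma$, and any block may be put first. For one fixed ordering, less may suffice.

**Lemma 3.1.** *(1) The shift $\alpha$ is admissible for block $i$ if and only if $\operatorname{grad}_if\ne0$ everywhere on $\{f=-\alpha\}$. The inner shifts of a block form an open subset of $\mathbb R$.*

*(2) Let $-c$ be inner for block $i$. Then $\{f\ge c\}$, $\{f\le c\}$ and $\{f=c\}$ are fibre bundles over the product of the other spheres. Their fibres are nonempty proper subsets of $S^{n_i-1}$.*

*Proof.* Euler's identity gives $\langle F_i,x_i\rangle=f$, so

$$\|F_i+\alpha x_i\|^2=(f+\alpha)^2+d_i^{-2}\|\operatorname{grad}_if\|^2.\tag{3.1}$$

This proves the criterion. The inadmissible shifts form the compact set $-f(\{\operatorname{grad}_if=0\})$, which contains the endpoints of $I$. This proves openness.

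For (2), the level set is nonempty because $\Sigma$ is connected. By (1) it is a smooth hypersurface whose projection to the other spheres is a submersion. Hence (T1) applies to all three sets. Every fibre contains a point with $f=c$ and $\operatorname{grad}_if\neq0$, and therefore points with $f>c$ and with $f<c$. $\square$

In particular, an inner shift stays inner when some of the other blocks are fixed at arbitrary unit vectors.

The next lemma is the main tool. It says that two nested bundles, running in opposite directions, force a map of Hopf invariant one.

**Lemma 3.2.** *Let $X=S^p$ and $Y=S^q$ with $p>q\ge1$, and let $M\subset N\subset X\times Y$ be compact semialgebraic sets. Suppose that the projections $\pi_X:M\to X$ and $\pi_Y:N\to Y$ are fibre bundles whose fibres are nonempty proper subsets of $Y$ and $X$, respectively. Then $q\in\{2,4,8\}$ and $p=2q-1$.*

*More precisely, let $\{x_0\}\times U$ be a fibre of $M$, and let $D\subset Y$ be a closed spherical cap containing $U$. Let*

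$$a:(D^p,S^{p-1})\to(M,\{x_0\}\times U)$$

*be a lift of the generator of $\pi_p(X)$. Then the class $\xi=[\pi_Ya]\in\pi_p(Y,D)\cong\pi_p(Y)$ has Hopf invariant $\pm1$.*

*Proof.* Put $U_0=\{x_0\}\times U$ and choose the base point $e_0\in U_0$. The lift $a$ exists because $\pi_p(M,U_0)\cong\pi_p(X)$.

Let $N_D=N\cap(X\times D)$, which contains $U_0$. It deformation retracts to a fibre of $N$, and that fibre misses a point of $X$. Hence $\pi_X|_{N_D}$ is null-homotopic. By homotopy extension, $\pi_X|_N$ is homotopic to a map

$$r:(N,N_D)\to(X,x_0).$$

Both $r$ and $\pi_X$ are maps of pairs $(N,U_0)\to(X,x_0)$. Their pullbacks of the generator of $H^p(X,x_0)$ have the same image in $H^p(N)$. Since $U$ is a proper subpolyhedron of $S^q$ and $p-1\ge q$, we have $H^{p-1}(U)=0$. So $H^p(N,U_0)\to H^p(N)$ is injective, and the two pullbacks coincide. It follows that $r\circ a$, like $\pi_X\circ a$, has degree one.

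The class $[a]\in\pi_p(N,N_D)$ therefore has infinite order. Since $N\to Y$ is a bundle, $\pi_Y$ induces an isomorphism $\pi_p(N,N_D)\cong\pi_p(Y,D)$. Thus $\xi$ has infinite order, and (T3) shows that $q$ is even and $p=2q-1$.

Let $W$ be the space of paths in $N$ from $e_0$ to $N_D$. The map $\pi_Y$ induces a weak equivalence from $W$ to the corresponding path space of $(Y,D)$, which is homotopy equivalent to $\Omega Y$. The map $r$ induces a map $W\to\Omega X$. Together they give a homomorphism

$$\mathbb Z\cong H_{p-1}(\Omega Y)\cong H_{p-1}(W)\longrightarrow H_{p-1}(\Omega X)\cong\mathbb Z .$$

Consider the Hurewicz image of the adjoint $S^{p-1}\to W$ of $a$. In the first group it is $\pm H(\xi)$, by (T3). In the last group it is $\pm1$, because $r\circ a$ has degree one. Hence $H(\xi)=\pm1$, and (T4) finishes the proof. $\square$

**Example 3.1.** Suppose that $\|F_i\|=1$ on $\Sigma$ for all $i$ and that some block is odd. Then $I=[-1,1]$, and every shift in $(-1,1)$ is inner for every block. This holds for $f=\langle x_1,x_2\rangle$ when $n_1=n_2$.

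For a second example, let $\mathbb K$ be $\mathbb C$, $\mathbb H$ or $\mathbb O$. The Hopf map

$$h:\mathbb K^2\to\mathbb R\oplus\mathbb K,\qquad h(a,b)=(|a|^2-|b|^2,\;2a\bar b),$$

satisfies $\|h(z)\|=\|z\|^2$. Put $f(z,y)=\langle h(z),y\rangle$. For a unit vector $y=(t,w)$, this is the quadratic form in $z$ with matrix

$$\begin{pmatrix}t\,\mathrm{Id}&L_w\\L_w^{\top}&-t\,\mathrm{Id}\end{pmatrix},\qquad L_wb=wb .$$

The square of this matrix is the identity. So $\|F_i\|=1$ for both blocks, whose dimensions are $(4,3)$, $(8,5)$ or $(16,9)$.

**Theorem 3.1.** *Let $\mathcal A$ be any tensor in (1.1).*

*(1) If two distinct blocks $i,j$ have inner shifts, not necessarily equal, then $n_i=n_j$ or $\{n_i,n_j\}$ is one of $\{4,3\}$, $\{8,5\}$, $\{16,9\}$. Each of these pairs occurs for some $f$ with $s=2$.*

*(2) If three distinct blocks of the same dimension $n$ have inner shifts, then $n$ is even.*

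*Proof.* (1) Suppose $n_i>n_j$, and let the shifts be $-c_i$ and $-c_j$. Fix all other blocks, and put $X=S^{n_i-1}$, $Y=S^{n_j-1}$. If $c_j\ge c_i$, take

$$M=\{f\ge c_j\}\subset N=\{f\ge c_i\}.$$

Otherwise take $M=\{f\le c_j\}\subset N=\{f\le c_i\}$. By Lemma 3.1, these sets satisfy the hypotheses of Lemma 3.2, which gives the three pairs. Example 3.1 shows that all the stated pairs occur.

(2) Suppose that $q=n-1\ge2$ is even. Fix the other blocks, so that $f$ is a function on $(S^q)^3$. Let $u_1,u_2,u_3$ be the rational cohomology classes of the three factors. By openness we may choose distinct inner shifts $-c_1,-c_2,-c_3$. Let $Z_k$ be a connected component of $\{f=c_k\}$.

The hypersurface $Z_k$ divides $(S^q)^3$ into two connected closed *sides*. By (T1), both $Z_k$ and its sides are bundles over the two factors other than the $k$-th. This base is simply connected, so the fibre of $Z_k$ is connected. The fibre of a side is thus a region of $S^q$ bounded by a connected hypersurface. By Alexander duality it has no cohomology in degrees $\ge q-1$. The Serre spectral sequence therefore collapses. On each side of $Z_k$, the two classes $u_l$ with $l\ne k$ form a basis of $H^q$, and their product is nonzero.

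Let $M$ be a side of $Z_3$, and write $u_3=k_1u_1+k_2u_2$ on $M$. Since $Z_1$ and $Z_3$ are connected and disjoint, $M$ either contains a side of $Z_1$ or is contained in one.

- In the first case, $u_2$ and $u_3$ are independent on a subset of $M$. Hence $k_1\ne0$.
- In the second case, $u_1$ lies in the span of $u_2,u_3$ on $M$, where $u_1,u_2$ are independent. Again $k_1\ne0$.

In the same way $k_2\ne0$. Because $q$ is even, we obtain $0=u_3^2=2k_1k_2\,u_1u_2\ne0$ on $M$, a contradiction. $\square$

**Corollary 3.1.** *Suppose that one of the following holds:*

*(a) the set $\{n_1,\dots,n_s\}$ has at least two elements and is none of $\{4,3\}$, $\{8,5\}$, $\{16,9\}$;*

*(b) $s\ge3$ and all $n_i$ equal the same odd number.*

*Then for every tensor $\mathcal A$ and every $\alpha\in\mathbb R$,*

$$\min_{1\le i\le s}\ \min_{x\in\Sigma}\|F_i(x)+\alpha x_i\|=\operatorname{dist}(\alpha,I).$$

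*If in addition some $d_i$ is odd, then $\alpha$ is admissible for all blocks if and only if $|\alpha|>\max f$.*

*Proof.* If $\alpha\notin I$, then (3.1) gives the lower bound, with equality at a maximizer or a minimizer of $f$. If $\alpha\in I$, then Theorem 3.1 shows that $\alpha$ is not inner for every block, so both sides vanish. In case (a) this uses that the three pairs are disjoint. If some $d_i$ is odd, then $\min f=-\max f$. $\square$

## 4. Algorithm without Shifts

If all blocks are even, the polynomial $\prod_i\|x_i\|^{d_i}$ admits the zero shift. If some block is odd, then $0\in I$, and an admissible zero shift is inner.

When zero is admissible for all blocks, the update maps

$$G_j=F_j/\|F_j\|:\Sigma\to S^{n_j-1}$$

are continuous. The map $G_j$ has the parity of $d_i$ in $x_i$ for $i\ne j$, and the parity of $d_j-1$ in $x_j$.

**Lemma 4.1.** *Suppose that zero is admissible for all blocks, that block $j$ is odd and that block $i$ is even. Then either $n_i=n_j=2$, or $(n_i,n_j)$ is one of $(4,3)$, $(8,5)$, $(16,9)$. In the latter case, the map $x_i\mapsto G_j(x)$, with the other blocks fixed, has Hopf invariant $\pm1$.*

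*Proof.* Fix the remaining blocks. Write $x=x_i\in X=S^p$, $y=x_j\in Y=S^q$, $G=G_j$ and $M_\pm=\{\pm f\ge0\}$. The map $y\mapsto G_i$ is odd, so $p\ge q$ by (T2). Since $\langle G,y\rangle$ has the sign of $f$, the normalized straight-line homotopy gives

$$\pm G\simeq\pi_Y\quad\text{on }M_\pm.\tag{4.1}$$

*Case $p=q\ge2$.* We derive a contradiction in cohomology modulo 2. Let $u$ and $v$ be the classes of $X$ and $Y$ in $H^q(X\times Y)$. The map $G$ is even in both variables, so $G$ and $-G$ induce zero on $H^q$ by (T2). By (4.1), $v$ vanishes on both $M_+$ and $M_-$.

Each component $L$ of $M_-$ is a bundle over the simply connected space $Y$, so its fibre $V$ is connected. As $V$ is a proper subset of $X$, we have $u|_V=0$. The Wang sequence

$$H^0(V)\to H^q(L)\to H^q(V)$$

now shows that $u|_L$ is a multiple of $v|_L=0$. Thus $u$ vanishes on $M_-$ and $v$ vanishes on $M_+$. Hence $uv=0$ on $M_+\cup M_-=X\times Y$, which is false.

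*Case $p>q$.* Apply Lemma 3.2 with $M=N=M_+$, and keep its notation $x_0,U,D,a,\xi$. It gives the stated dimensions and $H(\xi)=\pm1$. Let $\gamma\in\pi_p(Y)$ be the class of $x\mapsto G(x,y_0)$ for a fixed $y_0$. We show that $H(\gamma)=H(\xi)$.

Let $\beta:S^{p-1}\to U$ be the boundary map of $a$, and let $K=M_+\cup CU$. Extend the inclusion of $M_+$ to a map $\phi:K\to X\times Y$ that sends the cone into $\{x_0\}\times D$. Put $\bar a=a\cup C\beta:S^p\to K$.

The components of $\phi\bar a$ are $\iota_p$ and $\xi$. The map $G(x_0,\cdot)$ is even and $q$ is even, so this map is null-homotopic by (T2). Therefore

$$[G\phi\bar a]=\gamma,\qquad[\pi_Y\phi\bar a]=\xi .$$

By (4.1) and homotopy extension, $G\phi$ is homotopic to a map that agrees with $\pi_Y\phi$ on $M_+$. The restrictions of these two maps to $CU$ glue to a map $\delta:EU\to Y$, and

$$\gamma-\xi=\pm\,\delta\circ E\beta .$$

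The space $EU$ has no cohomology above degree $q$. So the natural map from the mapping cone of $E\beta$ to that of $\delta\circ E\beta$ induces an isomorphism on $H^{2q}$. The first mapping cone is a suspension, so its cup products vanish. Hence $H(\delta\circ E\beta)=0$, as required. $\square$

The next lemma limits how many blocks the two larger Hopf fibrations can support.

**Lemma 4.2.** *Let $q\in\{4,8\}$, and let $\gamma,\gamma'\in\pi_{2q-1}(S^q)$ have Hopf invariant $\pm1$.*

*(1) $k[\gamma,\iota_q]\ne0$ for every odd integer $k$.*

*(2) If $q=8$, then $[\gamma,\gamma']\ne0$.*

*Proof.* Write $\iota=\iota_q$. Using (T6), define the homomorphism $P$ by $P(\eta\circ\zeta+E\beta)=\zeta$. On $\pi_{2q-1}(S^q)$ it is the Hopf invariant. Composition on the right with a suspension is additive, so $P(\omega\circ E\theta)=P(\omega)\circ E\theta$.

(1) Comparing Hopf invariants, we can write $2\gamma=\pm[\iota,\iota]+E\beta$. Suspending gives $E^q\beta=2E^{q-1}\gamma$. By (T5),

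$$6[\iota,\gamma]=3[\iota,E\beta]=\pm3[\iota,\iota]\circ E^q\beta .$$

Applying $P$ yields

$$6P[\iota,\gamma]=\pm6E^q\beta=\pm12E^{q-1}\gamma\quad\text{in }\pi_{3q-2}(S^{2q-1}).$$

This group is the stable stem $\mathbb Z_{24}$ or $\mathbb Z_{240}$, and $E^{q-1}\gamma$ is odd by (T6). Reducing modulo 8 gives

$$P[\gamma,\iota]\equiv2\pmod4.\tag{4.2}$$

This proves (1).

(2) After changing signs, we have $\gamma=\eta+E\beta$ and $\gamma'=\eta+E\beta'$. Then

$$[\gamma,\gamma']=\eta\circ[\iota_{15},\iota_{15}]+[\gamma,E\beta']\pm[\eta,E\beta].$$

By (T5), $P[\gamma,E\beta']=\pm P[\gamma,\iota]\circ E^{15}\beta'$. The first factor is divisible by 2, by (4.2). The second lies in the stable group $\pi_{29}(S^{22})$, which consists of suspensions. It is also divisible by 2, because $H(E\beta')=0$. Their composite is thus divisible by 4 in $\pi_{29}(S^{15})$, and vanishes by (T6).

The same argument with $\eta$ in place of $\gamma$ gives $P[\eta,E\beta]=0$. Hence $P[\gamma,\gamma']=[\iota_{15},\iota_{15}]$, which is nonzero by (T4). $\square$

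**Theorem 4.1.** *Fix a format with $s\ge2$ and all $n_i\ge2$. Some tensor of this format admits the zero shift in every block if and only if either all blocks are even, or the format belongs to a row of the following table.*

| Row | Number of odd blocks | Their common dimension | Number of even blocks | Their common dimension |
|---|---|---|---|---|
| 1 | 2 | arbitrary | 0 | – |
| 2 | at least 3 | 4 or 8 | 0 | – |
| 3 | at least 1 | 2 | arbitrary | 2 |
| 4 | 1 or 2 | 3 | at least 1 | 4 |
| 5 | 1 | 5 | at least 1 | 8 |
| 6 | 1 | 9 | 1 | 16 |

*Every format in the table contains a tensor for which all shifts other than $\pm1$ are admissible for every block.*

*Proof.* The case of only even blocks was settled at the start of this section. Assume that there is an odd block.

*Necessity.* If blocks $i$ and $j$ are odd, then $x_i\mapsto G_j$ and $x_j\mapsto G_i$ are odd maps. By (T2), all odd blocks have the same dimension $m$, and these maps have odd degree. If there are three odd blocks, the update map of one of them has odd degree in each of the other two. Then $m\in\{2,4,8\}$ by (T4). When there is no even block, this gives rows 1–3.

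Suppose there is an even block. By Lemma 4.1, $m\in\{2,3,5,9\}$ and every even block has dimension $2m-2$. The case $m=2$ is row 3. If $m=3$, there are at most two odd blocks by the previous paragraph, which is row 4.

Now let $m\in\{5,9\}$, and let block $j$ be odd. Suppose there is a second odd block, and regard $G_j$ as a function of that block and one even block. Its restrictions to the two factors are $k\iota_{m-1}$ with $k$ odd and, by Lemma 4.1, a class $\gamma$ with $H(\gamma)=\pm1$. Then (T5) gives $k[\gamma,\iota_{m-1}]=0$, contrary to Lemma 4.2(1). So there is only one odd block, which gives row 5 when $m=5$.

Finally, suppose $m=9$ and there are two even blocks. Regarding $G_j$ as a function of these two blocks gives $[\gamma,\gamma']=0$, where both classes have Hopf invariant $\pm1$. This contradicts Lemma 4.2(2) and leaves row 6.

*Sufficiency.* Multiplying $f$ by $\|x_i\|^2$ does not change $f$ on $\Sigma$, so by Lemma 3.1(1) it does not change the admissible shifts. It therefore suffices to treat degrees 1 and 2. Let $y_1,y_2,\dots$ be the odd blocks and $z_1,\dots,z_e$ the even ones. Bracket all products from the left, and take the following polynomials.

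- Rows 1 and 2: $f=\langle y_1\cdots y_{s-1},y_s\rangle$. In row 2 the product is taken in $\mathbb H$ or $\mathbb O$.
- Row 3: $f=\operatorname{Re}\big(\prod_jy_j\prod_kz_k^2\big)$, with all variables in $\mathbb C$.
- Rows 4 and 5 with one odd block: $f=\langle h(z_1\cdots z_e),y_1\rangle$. The product is taken in $\mathbb H\cong\mathbb C^2$ or $\mathbb O\cong\mathbb H^2$.
- Row 4 with two odd blocks: $f=\langle zy_1\bar z,y_2\rangle$, where $z=z_1\cdots z_e\in\mathbb H$ and $y_1,y_2$ are imaginary quaternions.
- Row 6: $f=\langle h(z_1),y_1\rangle$, with $\mathbb K=\mathbb O$.

In these algebras, multiplication by a unit vector is an orthogonal map. So in each odd block, $f$ is a linear form with a unit coefficient vector.

In each even block, $f$ is a quadratic form whose matrix is symmetric and orthogonal. In row 3 the form is $\operatorname{Re}(cz_k^2)$ with $|c|=1$. For the Hopf map the claim follows from Example 3.1. In the remaining case,

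$$\langle zy_1\bar z,y_2\rangle=\langle\bar y_2zy_1,z\rangle,$$

and $z\mapsto\bar y_2zy_1$ is an orthogonal involution.

Thus $\|F_i\|=1$ on $\Sigma$ for every block, and all shifts other than $\pm1$ are admissible. $\square$

## 5. Conclusion

For the shifted power method over several spheres, inner shifts in two blocks require equal dimensions or the dimensions of a Hopf fibration. This settles which dimensions allow inner shifts in both blocks when $s=2$. For the zero shift, Theorem 4.1 settles every format.

For $s\ge3$ and nonzero inner shifts, our necessary conditions do not give a complete classification. In particular, we do not know whether three blocks of a common even dimension other than 2, 4 or 8 can all have inner shifts.
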